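# A Perturbed Projection Algorithm with Optimal Residual Rate and No Error Accumulation for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a fixed point can be approximated in a Hilbert space when every evaluation carries an arbitrary error of size at most $\delta$. Suppose that fixed points exist, and let $R$ be their distance from the starting point. For a nonexpansive operator we obtain a fixed-point residual $O(R/n+\delta)$ from $n$ evaluations. For the CQ operator of the split feasibility problem, and more generally for projected gradient operators of smooth convex functions, we obtain $O(R/n^2+\delta)$, with errors allowed in every projection. The algorithms need to know $n$, but neither $R$ nor $\delta$. For $\delta\le R$, both bounds are optimal among deterministic algorithms in infinite dimensions, up to a large absolute constant.

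## 1. Introduction

Let $A:H\to H'$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H$ and $Q\subset H'$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

Fix $\lambda>0$ with $\lambda\ge\|A\|^2$, and write $P_S$ for the projection onto $S$. Byrne's CQ algorithm [2] with step $1/\lambda$ iterates the nonexpansive operator

$$N=P_CU,\qquad U=I-\lambda^{-1}A^*(I-P_Q)A. \tag{1.2}$$

The fixed points of $N$ are the minimizers of $\operatorname{dist}(Ax,Q)$ over $C$. The residual $\|x-Nx\|$ is therefore meaningful whether or not (1.1) is consistent.

Exact projections are often out of reach, and Zhao and Yang [3] let the $k$th step use approximating sets $C_k,Q_k$ and the corresponding operator $N_k$. To make that method faster, Dang, Gao and Han [4] added inertia:

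$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kN_ky^k. \tag{1.3}$$

They obtained convergence, without a rate, under summability conditions on the inertial terms and on the $\rho$-distances between $N_k$ and $N$. See [5] for later results of this kind. The question behind (1.3) is whether the full speed of the best exact algorithms can be kept without letting the perturbations pile up.

The exact case is understood. Put $R=\operatorname{dist}(x^0,\operatorname{Fix}(N))$. After $n$ evaluations, the optimal residual has order $R/n$ for nonexpansive operators [6, 7] and $R/n^2$ for projected gradient operators [8–10]. With errors of size $\delta$, the estimate of Liang, Toh and Zhu [11] for Halpern's iteration gives $O(R/n+\sqrt n\,\delta)$. Lee [12] showed that the dual Halpern iteration keeps the rate $1/n$ with an error term $O(\delta\log n)$, even in normed spaces. This is the best earlier bound at the optimal rate that we know. For function values, and under a different notion of inexactness, Devolder, Glineur and Nesterov [13] proved that accelerated methods must accumulate errors.

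We show that, for the residual in a Hilbert space, no accumulation is necessary. Assuming that $\operatorname{Fix}(N)\neq\emptyset$ and that $n$ is given in advance, we compute a point $\hat x$ with

$$\|\hat x-N\hat x\|\le K\Big(\frac Rn+\delta\Big)\qquad\text{or}\qquad\|\hat x-N\hat x\|\le K\Big(\frac R{n^2}+\delta\Big). \tag{1.4}$$

The first bound holds for every nonexpansive operator. The second holds for projected gradient operators such as (1.2), when $U$ and $P_C$ are evaluated separately. Together with classical lower bounds, this determines the order of the best dimension-free deterministic guarantee for all $n$ and all $\delta\le R$. The absolute constant $K$ is very large, so we make no claim of practical efficiency.

The method passes from resolvents with a large parameter to resolvents with a small one, as in recursive regularization [9, 14, 15]. A chain of such steps meets a new error at each of about $\log n$ scales. We arrange the steps in a weighted binary tree instead. The errors at different scales then enter through differences of conditional means, whose weighted squares add up to a single variance. The weights are so unbalanced that most of the tree can be cut off, which restores the optimal cost. The averaging steps are modelled on the hybrid proximal extragradient method [16], and the covariance used to analyze them is the quantity in the transportation formula of [17].

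Section 2 gives the definitions and two inner solvers. Section 3 presents the algorithm, the upper and lower bounds, and the application to the SFP.

## 2. Preliminaries

An operator is nonexpansive if it is $1$-Lipschitz. The letter $K$ denotes absolute constants, which may change from line to line.

*Definition 2.1.* A $\delta$-evaluation of an operator $S$ at $x$ is any vector within distance $\delta$ of $Sx$. The error may depend arbitrarily on the whole computation.

*Definition 2.2 (see [4]).* The $\rho$-distances between operators and between closed convex sets are

$$D_\rho(N_1,N_2)=\sup_{\|x\|\le\rho}\|N_1x-N_2x\|,\qquad d_\rho(C_1,C_2)=D_\rho(P_{C_1},P_{C_2}). \tag{2.1}$$

For a maximal monotone operator $B$ on $H$ and $t>0$, let $J_t=(I+tB)^{-1}$ and $B_t=(I-J_t)/t$.

**Lemma 2.3** (see [18, Chapter 23]). *For every $y$, one has $B_ty\in B(J_ty)$. If $S=B^{-1}(0)$ is nonempty, then $t\|B_ty\|=\|y-J_ty\|\le\operatorname{dist}(y,S)$, and $J_ty\to P_Sy$ in norm as $t\to\infty$.*

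We consider two settings.

**(a)** The operator $N:H\to H$ is nonexpansive, and $B=I-N$. One *step* uses one $\delta$-evaluation of $N$.

**(b)** The function $f:H\to\mathbb R$ is convex with $1$-Lipschitz gradient, $U=I-\nabla f$, $N=P_CU$, and $B=\nabla f+\partial\iota_C$, where $\partial\iota_C$ is the normal cone operator of $C$. One *step* uses one $\delta$-evaluation of $U$ and one of $P_C$.

In both settings $N$ is nonexpansive, $B$ is maximal monotone, $B^{-1}(0)=\operatorname{Fix}(N)$, and

$$\|x-Nx\|\le\|a\|\qquad\text{whenever }a\in Bx. \tag{2.2}$$

In (b), inequality (2.2) holds because $a\in Bx$ implies $x=P_C(Ux+a)$.

The next lemma approximates $B_ty$ by standard methods. Its second case is the inertial method of [19], with an error analysis in the manner of [20].

**Lemma 2.4.** *Let $y\in H$, $t\ge1$ and $\sigma\in(0,1)$. With $\lceil2t\ln(1/\sigma)\rceil$ steps in setting* (a)*, or $\lceil4\sqrt t/\sigma\rceil$ steps in setting* (b)*, one can compute $g$ such that*

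$$\|g-B_ty\|\le\sigma\|B_ty\|+102\,\delta/\sigma. \tag{2.3}$$

*The operator $N$, respectively $U$, is evaluated only within distance $\|y-J_ty\|+125\,t\delta/\sigma^2$ of $J_ty$.*

*Proof.* Write $x^*=J_ty$, and let $m$ be the stated number of steps. We generate $u^0=y,u^1,\dots,u^m$ and return $g=(y-u^m)/t$. Thus $\|g-B_ty\|=\|u^m-x^*\|/t$.

In setting (a), use $\delta$-evaluations in

$$u^{j+1}=\frac{y+tNu^j}{1+t}. \tag{2.4}$$

The exact map is a contraction with factor $t/(1+t)$ and fixed point $x^*$. Hence

$$\|u^j-x^*\|\le\Big(\frac t{1+t}\Big)^j\|y-x^*\|+t\delta, \tag{2.5}$$

which gives both assertions.

In setting (b), put $\psi=\frac14\big(f+\frac1{2t}\|\cdot-y\|^2\big)$. This function is $\frac1{4t}$-strongly convex, its gradient is $\frac12$-Lipschitz, and $x^*$ minimizes it over $C$. With $u^{-1}=y$, let

$$z^j=u^j+\frac{j-1}{j+2}(u^j-u^{j-1}),\qquad p^{j+1}=P_C\big(z^j-\nabla\psi(z^j)\big). \tag{2.6}$$

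Let $u^{j+1}$ be the approximation to $p^{j+1}$ obtained from $\delta$-evaluations, so that $\|u^{j+1}-p^{j+1}\|\le2\delta$.

Set $\tau_j=(j+2)/2$ and $v^j=u^{j-1}+\tau_{j-1}(u^j-u^{j-1})$. Then

$$\tau_jz^j=(\tau_j-1)u^j+v^j,\qquad v^{j+1}=v^j+\tau_j(u^{j+1}-z^j). \tag{2.7}$$

Put $h_0=0$, $h_j=\psi(p^j)-\psi(x^*)\ge0$ for $j\ge1$, and

$$W_j=\big(2\tau_{j-1}^2h_j+\|v^j-x^*\|^2\big)^{1/2}.$$

Fix $j$, and write $\tau=\tau_j$ and $d=z^j-p^{j+1}$. Smoothness, convexity and the projection inequality give

$$\psi(p^{j+1})\le\psi(c)+\langle d,z^j-c\rangle-\tfrac34\|d\|^2\qquad(c\in C).$$

Choose $c=(1-1/\tau)p^j+x^*/\tau$, with the understanding that terms containing $\tau-1$ are absent for $j=0$. By (2.7),

$$\tau^2h_{j+1}\le\tau(\tau-1)h_j+\tau\big\langle d,\;v^j-x^*+(\tau-1)(u^j-p^j)\big\rangle-\tfrac34\tau^2\|d\|^2.$$

The term containing $u^j-p^j$ is at most $\frac14\tau^2\|d\|^2+4\tau^2\delta^2$. Since $\tau(\tau-1)\le\tau_{j-1}^2$, we obtain

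$$2\tau^2h_{j+1}+\|v^j-\tau d-x^*\|^2\le W_j^2+8\tau^2\delta^2.$$

Moreover $\|v^{j+1}-(v^j-\tau d)\|\le2\tau\delta$. Therefore $W_{j+1}\le W_j+5\tau_j\delta$, and

$$W_j\le\|y-x^*\|+5m^2\delta\qquad(0\le j\le m). \tag{2.8}$$

Strong convexity gives $\|p^m-x^*\|^2\le8th_m$, so

$$\|u^m-x^*\|\le\frac{4\sqrt t}{m}\|y-x^*\|+20\sqrt t\,m\delta+2\delta.$$

As $4\sqrt t/\sigma\le m\le5\sqrt t/\sigma$, this proves (2.3). The points $u^j$ and $z^j$ are convex combinations of $v^0,\dots,v^j$, so (2.8) proves the last assertion. □

## 3. The Multiscale Perturbed Algorithm and the Optimal Rates for the SFP

Lemma 2.4 locates $J_ty$ only to an accuracy of order $t\delta$, which is too coarse to control the residual when $t$ is large. We reduce $t$ by means of the identity

$$B_s\big(y-(t-s)B_ty\big)=B_ty\qquad(0<s\le t). \tag{3.1}$$

Fix $q=2^{-24}$ and $M=4/q^2$. There are two types of recursive call, with parameters

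$$\text{type I: }(\alpha,\beta)=\Big(1-q,\ \frac12\Big),\qquad\text{type II: }(\alpha,\beta)=\Big(\frac1{2M},\ \frac1M\Big). \tag{3.2}$$

*Algorithm 3.1.* Let $x^0\in H$ and $T\ge1$. The procedure $\operatorname{Est}(\text{type},y,t,w)$ has a center $y$, a scale $t$ and a weight $w$.

1. If $t<M$ or $w<\frac1{16}\sqrt{t/T}$, return an approximation $g$ of $B_ty$. Such a call is a *leaf*. It is *terminal* if $t<M$.
2. Otherwise take $(\alpha,\beta)$ from (3.2), compute in turn

$$\begin{aligned}g_0&=\operatorname{Est}\big(\mathrm{II},\;y,\;t,\;(1-\alpha)w\big),\\ g_1&=\operatorname{Est}\big(\mathrm I,\;y-(1-\beta)tg_0,\;\beta t,\;\alpha w\big),\end{aligned} \tag{3.3}$$

and return $(1-\alpha)g_0+\alpha g_1$.

Run $\operatorname{Est}(\mathrm I,x^0,T,1)$. The output $\hat x$ is the center of a terminal leaf whose returned vector has the least norm.

The calls form a binary tree whose shape, scales and weights depend only on $T$. We index its leaves by $\ell$.

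**Lemma 3.2.** *The tree is finite, all scales lie in $[1,T]$, and $\sum_\ell w_\ell=1$. Moreover:*

(1) *every node satisfies $w\ge\sqrt{t/T}/(32M)$, and consequently*

$$\sum_\ell\sqrt{t_\ell}\le32M\sqrt T,\qquad\sum_\ell t_\ell\le32MT; \tag{3.4}$$

(2) *the terminal leaves have total weight at least $1/2$.*

*Proof.* An interior node has $t\ge M$, so its children have scale at least $1$. Its weight is at least $\frac1{16}\sqrt{t/T}$. This weight is divided between the children in proportions lying in $[\frac1{2M},1-\frac1{2M}]$. These facts give finiteness, the sum of the weights, and the lower bound in (1). Summing that bound over the leaves gives (3.4).

For (2), assign to each node the number

$$Z=\zeta\,w^{3/4}(t/T)^{1/8},$$

where $\zeta=1$ for type I and $\zeta=3q^{-1/2}$ for type II. Let $Z_0,Z_1$ be the values at its children. At an interior node of type I,

$$\frac{Z_0+Z_1}{Z}\le3q^{1/4}+2^{-1/8}<1.$$

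At an interior node of type II we have $\alpha=q^2/8$, and

$$\frac{Z_0+Z_1}{Z}\le(1-\alpha)^{3/4}+\frac{q^{1/2}}3\alpha^{3/4}\le1-\frac34\alpha+\frac{8^{1/4}}3\alpha<1.$$

Since $Z=1$ at the root, $\sum_\ell Z_\ell\le1$. A nonterminal leaf has $w_\ell<\frac1{16}\sqrt{t_\ell/T}$, and hence $Z_\ell\ge2w_\ell$. The nonterminal leaves therefore have total weight at most $1/2$. □

We next study the errors, for an arbitrary maximal monotone operator $B$. At a leaf with center $y_\ell$ and returned vector $g_\ell$, put

$$x_\ell=J_{t_\ell}y_\ell,\qquad a_\ell=B_{t_\ell}y_\ell\in Bx_\ell,\qquad e_\ell=g_\ell-a_\ell. \tag{3.5}$$

For a node with data $(y,t,w)$, let $\mathbb E$ denote the average over the leaves below it, with weights $w_\ell/w$. Write $\bar x,\bar a,\bar g,\bar e$ for the corresponding means. The vector returned by the node is $\bar g$. Define

$$r=\bar g+\frac{\bar x-y}t,\qquad\eta=\mathbb E\langle x_\ell-\bar x,\,a_\ell-\bar a\rangle,\qquad G=\|r\|^2+\frac{2\eta}t. \tag{3.6}$$

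The number $2\eta$ is the average of $\langle x_\ell-x_{\ell'},a_\ell-a_{\ell'}\rangle$ over pairs of leaves, so $\eta\ge0$. At a leaf, $r=e_\ell$ and $G=\|e_\ell\|^2$.

At an interior node, the subscripts $0$ and $1$ refer to the two children in (3.3). We put

$$\Delta=\bar g_1-\bar g_0,\qquad\varepsilon=\bar e_1-\bar e_0.$$

**Lemma 3.3.** *At every interior node,*

$$G\le(1-\alpha)G_0+\alpha\beta G_1+\alpha(\alpha-\beta)\|\Delta\|^2+\alpha(1-\alpha)\|\varepsilon\|^2. \tag{3.7}$$

*At every interior node of type* I*,*

$$\|\Delta\|^2\le(1+q)G_1+\frac5qG_0+\|\varepsilon\|^2. \tag{3.8}$$

*Proof.* Let $u=(\bar x_1-\bar x_0)/t$ and $b=r_0+u$. From (3.3) and (3.6),

$$r_1=\Delta+\frac b\beta,\qquad r=r_0+\alpha u+\alpha\Delta, \tag{3.9}$$

$$\eta=(1-\alpha)\eta_0+\alpha\eta_1+\alpha(1-\alpha)t\langle u,\Delta-\varepsilon\rangle. \tag{3.10}$$

Since $r_0+\alpha u=(1-\alpha)r_0+\alpha b$, expansion gives

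$$\begin{aligned}\|r\|^2+2\alpha(1-\alpha)\langle u,\Delta\rangle&=\|r_0+\alpha u\|^2+2\alpha\langle b,\Delta\rangle+\alpha^2\|\Delta\|^2\\&=(1-\alpha)\|r_0\|^2+\alpha\big(\|b\|^2+2\langle b,\Delta\rangle\big)+\alpha^2\|\Delta\|^2-\alpha(1-\alpha)\|u\|^2.\end{aligned}$$

By (3.9) and $\beta\le1$,

$$\|b\|^2+2\langle b,\Delta\rangle\le\beta\|r_1\|^2-\beta\|\Delta\|^2.$$

Combine these relations with (3.10), recalling that the second child has scale $\beta t$. The result is

$$G\le(1-\alpha)G_0+\alpha\beta G_1+\alpha(\alpha-\beta)\|\Delta\|^2-\alpha(1-\alpha)\big(\|u\|^2+2\langle u,\varepsilon\rangle\big).$$

As $-\|u\|^2-2\langle u,\varepsilon\rangle\le\|\varepsilon\|^2$, this proves (3.7).

Now let $\beta=1/2$. Average the monotonicity inequality over pairs consisting of one leaf below each child. This gives

$$\eta_0+\eta_1+t\langle u,\Delta-\varepsilon\rangle\ge0.$$

By (3.9), $\Delta+2u=r_1-2r_0$. Hence

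$$\begin{aligned}\|\Delta\|^2&=\|r_1-2r_0\|^2-4\|u\|^2-4\langle u,\Delta\rangle\\&\le\|r_1-2r_0\|^2+\frac{4(\eta_0+\eta_1)}t-4\|u\|^2-4\langle u,\varepsilon\rangle\\&\le(1+q)\|r_1\|^2+4\Big(1+\frac1q\Big)\|r_0\|^2+\frac{4(\eta_0+\eta_1)}t+\|\varepsilon\|^2.\end{aligned}$$

Here $G_1=\|r_1\|^2+4\eta_1/t$ and $4(1+1/q)\le5/q$. Since $\eta_0,\eta_1\ge0$, inequality (3.8) follows. □

The following theorem is the central estimate. Its constant does not depend on the number of scales.

**Theorem 3.4.** *Let $B$ be maximal monotone. Whatever vectors are returned at the leaves of Algorithm 3.1,*

$$\sum_\ell w_\ell\|g_\ell-B_Tx^0\|^2\le4M\sum_\ell w_\ell\|e_\ell\|^2. \tag{3.11}$$

*Proof.* For each node define

$$V=\mathbb E\|g_\ell-\bar g\|^2,\qquad S=\mathbb E\|e_\ell-\bar e\|^2+\mathbb E\|e_\ell\|^2.$$

At an interior node, the decomposition of variance gives

$$\begin{aligned}V&=(1-\alpha)V_0+\alpha V_1+\alpha(1-\alpha)\|\Delta\|^2,\\ S&=(1-\alpha)S_0+\alpha S_1+\alpha(1-\alpha)\|\varepsilon\|^2.\end{aligned} \tag{3.12}$$

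Put $\kappa=1$ for type I and $\kappa=M$ for type II. We first prove, by induction from the leaves, that every node satisfies

$$\kappa G+\tfrac12V\le MS. \tag{3.13}$$

At a leaf, $V=0$ and $G=S$, so (3.13) holds. At an interior node, the first child has type II and the second has type I. By (3.12), it is enough to verify

$$\kappa G+\tfrac12\alpha(1-\alpha)\|\Delta\|^2\le(1-\alpha)MG_0+\alpha G_1+M\alpha(1-\alpha)\|\varepsilon\|^2. \tag{3.14}$$

For type II we have $M\beta=1$ and $M(\alpha-\beta)=-1/2$. Multiplying (3.7) by $M$ then gives (3.14).

For type I we have $\alpha=1-q$ and $\beta=1/2$. By (3.7) and then (3.8),

$$\begin{aligned}G+\tfrac12\alpha q\|\Delta\|^2&\le qG_0+\frac\alpha2G_1+\frac{\alpha(1-q)}2\|\Delta\|^2+\alpha q\|\varepsilon\|^2\\&\le\Big(q+\frac5{2q}\Big)G_0+\alpha G_1+\alpha\|\varepsilon\|^2.\end{aligned}$$

Since $qM=4/q$, this again gives (3.14). Thus (3.13) holds at every node.

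We next compare the mean at the root with $v=B_Tx^0$. Averaging the monotonicity inequality between $(x_\ell,a_\ell)$ and $(J_Tx^0,v)$ yields

$$\eta+T\langle u,\bar g-v-\bar e\rangle\ge0,\qquad\text{where }u=\frac{\bar x-J_Tx^0}T=r-(\bar g-v).$$

It follows that

$$\|\bar g-v\|^2=\|r\|^2-\|u\|^2-2\langle u,\bar g-v\rangle\le G-\|u\|^2-2\langle u,\bar e\rangle\le G+\|\bar e\|^2.$$

Finally, use (3.13) at the root and the identity $S=2\mathbb E\|e_\ell\|^2-\|\bar e\|^2$:

$$\mathbb E\|g_\ell-v\|^2\le V+G+\|\bar e\|^2\le2MS+\|\bar e\|^2\le4M\,\mathbb E\|e_\ell\|^2.\qquad\square$$

We can now prove the main result.

**Theorem 3.5.** *Let $p=1$ in setting* (a) *and $p=2$ in setting* (b)*. There is an absolute constant $K$ with the following property. For each $n\ge1$ there is a deterministic algorithm, using neither $R$ nor $\delta$, which takes at most $n$ steps and, whenever $\operatorname{Fix}(N)\ne\emptyset$, returns $\hat x$ with*

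$$\|\hat x-N\hat x\|\le K\Big(\frac R{n^p}+\delta\Big),\qquad R=\operatorname{dist}(x^0,\operatorname{Fix}(N)). \tag{3.15}$$

*The output and all points at which $N$ or $U$ is evaluated lie within $K(R+n^p\delta)$ of $x^0$. In setting* (b)*, the points at which $P_C$ is evaluated lie within $\|\nabla f(x^0)\|+K(R+n^2\delta)$ of $x^0$.*

*Proof.* Run Algorithm 3.1, computing each leaf by Lemma 2.4 with $\sigma=1/(6\sqrt M)$. A leaf costs at most $Kt_\ell^{1/p}$ steps. By (3.4), the total cost is at most $K_0T^{1/p}$ for an absolute constant $K_0$. If $n<K_0$, return $x^0$, whose residual is at most $2R$. Otherwise take $T=(n/K_0)^p$.

We first bound the residual. Write $|a|_w=(\sum_\ell w_\ell\|a_\ell\|^2)^{1/2}$, and similarly for $g$ and $e$. By (2.3),

$$\|e_\ell\|\le\sigma\|a_\ell\|+K\delta. \tag{3.16}$$

Lemma 2.3 gives $\|B_Tx^0\|\le R/T$. Hence, by Theorem 3.4,

$$|a|_w\le|g|_w+|e|_w\le\frac RT+3\sqrt M\,|e|_w\le\frac RT+\frac12|a|_w+K\delta.$$

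Absorbing the middle term and using (3.16) once more, we find

$$|g|_w\le K(R/T+\delta). \tag{3.17}$$

Let $\ell$ be the selected terminal leaf. Lemma 3.2(2) gives $\|g_\ell\|\le\sqrt2\,|g|_w$, and (3.16) gives $\|a_\ell\|\le2\|g_\ell\|+K\delta$. Also $\|\hat x-x_\ell\|=t_\ell\|a_\ell\|\le M\|a_\ell\|$. By (2.2) and nonexpansiveness,

$$\|\hat x-N\hat x\|\le(1+2M)\|a_\ell\|\le K(R/T+\delta).$$

This is (3.15).

We next locate the evaluation points. By Jensen's inequality and Lemma 3.2(1), a node of scale $t$ and weight $w$ returns a vector of norm at most

$$w^{-1/2}|g|_w\le K(T/t)^{1/4}|g|_w.$$

Along a path from the root, the center changes only on passing to a second child. At a node of scale $t$ this change has norm at most $Kt^{3/4}T^{1/4}|g|_w$, and the scale is then at least halved. Summing the geometric series and using (3.17), we see that every center $y$ satisfies

$$\|y-x^0\|\le K(R+T\delta).$$

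By Lemma 2.3, $\|y-J_ty\|\le\|y-x^0\|+R$. Lemma 2.4 now gives the assertion about $N$ and $U$. The assertion about $P_C$ follows from (2.6) and $\|\nabla f(z)\|\le\|\nabla f(x^0)\|+\|z-x^0\|$. □

Neither term of (3.15) can be improved. The lower bounds for exact evaluations go back to [7, 10], and we include the short argument.

**Proposition 3.6.** *Let $H$ be infinite-dimensional, $n\ge1$, $R>0$ and $0\le\delta\le R$. For every deterministic algorithm taking at most $n$ steps in setting* (a) *or* (b)*, there is an instance with $\operatorname{dist}(x^0,\operatorname{Fix}(N))\le R$ and a choice of $\delta$-evaluations for which*

$$\|\hat x-N\hat x\|\ge\max\Big\{\frac R{4(n+1)^p},\ \delta\Big\}. \tag{3.18}$$

*In setting* (b)*, the instance can be a consistent SFP, accessed through $U$ and $P_C$.*

*Proof.* We may assume that $x^0=0$. It suffices to obtain each of the two bounds separately.

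For a unit vector $u$, take $A=I$, $\lambda=1$, $C=H$, and either $Q=\{\delta u\}$ or $Q=\{-\delta u\}$. Then $N=U$ is constant, and $0$ is a $\delta$-evaluation for both choices. For one of them the residual is at least $\delta$.

For the other bound, put $m=n+1$. Let $u_1,\dots,u_m$ be orthonormal, and set $u_0=u_{m+1}=0$. Define linear maps $S$ and $L$, vanishing on the orthogonal complement, by

$$Su_i=u_{i+1}\ \ (i<m),\qquad Su_m=-u_1,\qquad Lu_i=2u_i-u_{i-1}-u_{i+1}.$$

In setting (a), take $Nx=Sx+cu_1$. In setting (b), take $C=H$ and $\nabla f(x)=(Lx-cu_1)/4$. The fixed points of least norm are, respectively,

$$z=\frac c2\sum_iu_i,\qquad z=c\sum_i\Big(1-\frac i{m+1}\Big)u_i.$$

Choose $c>0$ so that $\|z\|=R$. Then $c\ge R/\sqrt m$. The second instance is the SFP with $A=L^{1/2}/2$, $Q=\{Az\}$ and $\lambda=1$.

We may suppose that there are exactly $n$ queries to $N$ or $U$, and we count the output as query $m$. Choose $u_i$ after the $i$th query, orthogonal to the first $i$ query points and to $u_1,\dots,u_{i-1}$. The exact answer to query $i$ then involves only $u_1,\dots,u_i$, so this choice is consistent. Since $\hat x\perp u_m$, the two settings give, respectively,

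$$\Big\langle\hat x-N\hat x,\sum_iu_i\Big\rangle=-c,\qquad\Big\langle\hat x-N\hat x,\sum_iiu_i\Big\rangle=-\frac c4.$$

The residual is therefore at least $R/m$ in (a) and at least $R/(4m^2)$ in (b). □

For vanishing perturbations, Theorem 3.5 gives norm convergence together with a rate. The hypothesis below allows nonsummable errors, such as $1/(k\log k)$.

**Corollary 3.7.** *Let $N$ be nonexpansive with $\operatorname{Fix}(N)\neq\emptyset$, and suppose that $kD_\rho(N_k,N)\to0$ for every $\rho$. Using each of $N_n,\dots,N_{3n-1}$ at most once, one can compute $\hat x^n$ such that*

$$\|\hat x^n-P_{\operatorname{Fix}(N)}x^0\|\to0,\qquad n\|\hat x^n-N\hat x^n\|\to0. \tag{3.19}$$

*Proof.* Let $\rho=\|x^0\|+2R+1$ and $\delta_n=\sup_{k\ge n}D_\rho(N_k,N)$, so that $n\delta_n\to0$. For the moment, replace each $N_k$ by $N$ outside the ball of radius $\rho$.

Perform $n$ steps of (2.4) with $y=x^0$ and $t=\sqrt n$. By (2.5) and Lemma 2.3, the resulting points converge to $P_{\operatorname{Fix}(N)}x^0$. In particular, their distances $R_n$ to $\operatorname{Fix}(N)$ tend to zero.

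From that point, take at most $n$ further steps by Theorem 3.5. This stage stays within $K(R_n+n\delta_n)=o(1)$ of its start, and it ends with residual at most $K(R_n/n+\delta_n)=o(1/n)$. For large $n$, both stages remain in the ball of radius $\rho$, so the replacement has no effect. □

*Remark 1.* The residual bound $K(R/n+\delta)$ also holds for solvable monotone variational inequalities. Let $F:H\to H$ be monotone and $1$-Lipschitz, let $N=P_C(I-F)$ and $B=F+\partial\iota_C$, and use $\delta$-evaluations of $F$ and $P_C$. Put $\Phi=\frac14(F+(\cdot-y)/t)$ and $x^*=J_ty$. Tseng's step [21],

$$z=P_C(x-\Phi x),\qquad x^+=z+\Phi x-\Phi z,$$

satisfies $x-x^+\in(\Phi+\partial\iota_C)z$ and $\|x^+-z\|\le\frac12\|x-z\|$. For $t\ge1$, strong monotonicity therefore gives

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac1{2t}\|z-x^*\|^2-\frac34\|x-z\|^2\le\Big(1-\frac1{4t}\Big)\|x-x^*\|^2.$$

The evaluation errors change $x^+$ by at most $3\delta$. Hence $O(t)$ steps give (3.16). Since $I-N$ is $3$-Lipschitz and (2.2) remains valid, the residual estimate of Theorem 3.5 follows as before.

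We finish with the SFP under perturbations of the sets.

**Theorem 3.8.** *Let $N$ and $U$ be given by* (1.2)*. Suppose that $\operatorname{dist}(Ax,Q)$ attains its minimum over $C$, as it does when* (1.1) *is consistent. Let $R$ and $K$ be as in Theorem 3.5, and let $C_k,Q_k$, $0\le k<n$, be nonempty closed convex sets with*

$$d_\rho(C_k,C)\le\delta,\qquad\lambda^{-1/2}d_\rho(Q_k,Q)\le\delta, \tag{3.20}$$

*where*

$$\rho=\max\{1,\sqrt\lambda\}\,\big(\|x^0\|+\|x^0-Ux^0\|+K(R+n^2\delta)\big).$$

*Run the algorithm of Theorem 3.5 in setting* (b)*, projecting onto $C_k$ and $Q_k$ at step $k$. Then*

$$\|\hat x-N\hat x\|\le K\Big(\frac R{n^2}+\delta\Big). \tag{3.21}$$

*Proof.* The function $f(x)=\operatorname{dist}(Ax,Q)^2/(2\lambda)$ is convex, and its gradient $I-U$ is $1$-Lipschitz. Let $U_k$ be the operator obtained from $U$ by replacing $Q$ with $Q_k$. Then

$$\|U_kx-Ux\|\le\lambda^{-1/2}\|P_{Q_k}Ax-P_QAx\|.$$

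Replace $P_{C_k}$ and $P_{Q_k}$ by $P_C$ and $P_Q$ outside the balls of radius $\rho$. By (3.20), the modified run uses only $\delta$-evaluations of $P_C$ and $U$, so Theorem 3.5 gives (3.21) for it. The same theorem shows that every point projected in this run has norm at most $\rho$. The modified run therefore coincides with the actual one. □
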